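# Exact Convexification of Separable Problems Under Vector-Valued Criteria

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

In their 1967 paper [1], Da Cunha and Polak asked when a problem with a vector-valued criterion can be replaced by a family of scalar problems. They proved that the noninferior points of a regular convex problem are limits of minimizers of positively weighted sums. They also obtained a maximum principle for discrete systems with directionally convex velocity sets. For linear systems in continuous time, convexity of the attainable set need not be assumed, since Lyapunov's theorem [2] supplies it. In discrete time the attainable set is a finite vector sum of sets, one for each stage, and the Shapley–Folkman lemma [3] shows only that it is nearly convex. The remaining error has been estimated many times (see Aubin and Ekeland [4] and the survey [5]). Dey and Xu [6] recently showed that it vanishes asymptotically under smoothness assumptions.

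Much less is known about when the error is zero. Following Barba et al. [7], Dobbins [8] proved that the sum of $n$ copies of the edge skeleton of an $n$-dimensional polytope is convex. Dobbins and Frick [9] allowed certain unequal dilations. These results concern copies of a single set. For problems with one stage, Chandrasekaran, Duff, Rodriguez and Shu [10] deduced hidden convexity from a continuous selection of optimizers of the Lagrangian or, with one constraint, from connectedness of the sets of optimizers. Schneider [11] and Meyer [12] studied when a nonconvex set becomes convex on addition of a *convex* set. We shall then say that the convex set *absorbs* it.

The present paper treats sums of different sets, all of which may be nonconvex. Its main result, theorem (18), characterizes the families of compact sets for which all sufficiently long sums, with repetition allowed, are exactly convex or exactly directionally convex. For ordinary convexity the two conditions are as follows:

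(a) a fixed multiple of the convex hull of any member absorbs any member;

(b) sums of some fixed length contain the exposed edges of their convex hulls.

Thus the only obstructions involve pairs of sets or subsets of a line. For semialgebraic families, (b) can be replaced by an explicit inequality for single members. The characterization rests on theorem (7), which applies to an individual sum and has bounds polynomial in the dimension. Under these conditions we obtain scalarization, and the exact maximum principle for systems linear in the state, with no convexity of the control sets or of the stage costs.

## I. AN EXACT CONVEXITY THEOREM FOR THE SEPARABLE PROBLEM

Let $U_1,\dots,U_N$ be nonempty compact metric spaces. Let $g_i=(f_i,r_i):U_i\to E^p\times E^m=E^n$ be continuous, where $n\ge1$. Put $f(u)=\sum f_i(u_i)$ and $r(u)=\sum r_i(u_i)$, and call $u$ *feasible* if $r(u)=0$.

**1. Separable Problem.** Find the *noninferior* points, that is, the feasible $\hat u$ for which no feasible $u$ satisfies $f(u)\le f(\hat u)$ componentwise and $f(u)\ne f(\hat u)$.

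The attainable set is $S_1+\dots+S_N$, where the $S_i=g_i(U_i)$ are the *stage sets*. Put
$$P=\{(y,0)\in E^p\times E^m\mid y\ge0\},\qquad \Lambda=\{\lambda\in E^n\mid \lambda^1,\dots,\lambda^p>0\}.$$
All compact sets below are nonempty, and $tS$ denotes a dilate of $S$.

**2. Definition.** *A compact set $S$ is directionally convex if $S+P$ is convex. Its tie set $S(\lambda)$ is the set of minimizers of $\langle\lambda,\cdot\rangle$ on $S$.*

We have $(S+S')(\lambda)=S(\lambda)+S'(\lambda)$ and $(\operatorname{co}S)(\lambda)=\operatorname{co}S(\lambda)$. In Sections I and II we allow $p=0$. In that case $\Lambda=E^n$, $S(0)=S$, and directional convexity is ordinary convexity.

The first lemma is a form of the Arrow–Barankin–Blackwell theorem [13].

**3. Lemma.** *If $K$ is compact and convex and $y\in K$, there are $\lambda_k\in\Lambda$ and $z_k\in K(\lambda_k)$ such that $z_k\to z$ and $y\in z+P$.*

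PROOF. Let $z_k$ minimize over $K$ the function
$$\sum_{l\le p}e^{k(z^l-y^l)}+k\sum_{l>p}(z^l-y^l)^2 .$$
Its gradient $\lambda_k$ at $z_k$ lies in $\Lambda$, and $z_k\in K(\lambda_k)$. The minimum is at most $p$, so every limit point $z$ satisfies $y\in z+P$. Q.E.D.

**4. Lemma.** *For a compact set $Y$ the following are equivalent:*

(i) *$Y$ is directionally convex;*

(ii) *$Y(\lambda)$ is convex for every $\lambda\in\Lambda$;*

(iii) *$y\in Y+P$ whenever $\langle\lambda,y\rangle\ge\min_Y\langle\lambda,\cdot\rangle$ for all $\lambda\in\Lambda$.*

PROOF. For $\lambda\in\Lambda$, the minimizers over $Y$ and over $Y+P$ coincide, so (i) implies (ii). If (ii) holds, lemma (3) gives $\operatorname{co}Y\subset Y+P$, which is (i). By separation, the inequalities in (iii) describe $\operatorname{co}Y+P$. Hence (iii) is equivalent to (i). Q.E.D.

By (iii), the attainable set is directionally convex exactly when the optimal values of the scalar stage problems decide which levels of performance can be attained.

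**5. Definition.** *A compact set $S$ has the edge property if, for every $\lambda\in\Lambda$ such that $S(\lambda)$ lies on a line, $S(\lambda)$ is convex. A compact convex set $B$ absorbs a compact set $X$ if $X+B$ is convex, that is, if $X+B=\operatorname{co}X+B$.*

The stage set $S_i$ has the edge property if, for example, the minimizers of $\langle\lambda,g_i(\cdot)\rangle$ form a connected set for each $\lambda\in\Lambda$.

**6. Remark.** We shall use the following elementary rules.

(i) A sum of sets with the edge property has the edge property.

(ii) If $B$ absorbs $X$, so does $B+B'$ for every compact convex $B'$. Moreover, $B(\lambda)$ absorbs $X(\lambda)$.

(iii) If $B$ absorbs $X$ and $X'$, it absorbs $X+X'$. Indeed, $X+X'+B=X+\operatorname{co}X'+B=\operatorname{co}X+\operatorname{co}X'+B$.

(iv) The set $n\operatorname{co}X$ absorbs $X$ [11], because a Carathéodory representation has a coefficient of at least $1/(n+1)$.

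**7. Theorem.** *Let $c\ge0$, and put*
$$a=n+1,\qquad \epsilon=\frac1{8a^2},\qquad L=13a^5+8ca^3 .$$
*Let $S_1,\dots,S_N\subset E^n$ be compact sets with the edge property, and write $K_i(\lambda)=\operatorname{co}S_i(\lambda)$. Suppose that for every $\lambda\in\Lambda$, every set $I$ of at most $L$ indices, and every $i\in I$ for which $S_i(\lambda)$ is not convex, there is an index $j\notin I$ such that*

**8.** $\qquad cK_j(\lambda)+\epsilon\sum_{l\notin I}K_l(\lambda)$ *absorbs* $S_i(\lambda)$.

*Then $S_1+\dots+S_N$ is directionally convex.*

By lemma (4), the conclusion forces $\sum_{l\ne i}K_l(\lambda)$ to absorb $S_i(\lambda)$. For $c=0$, the theorem therefore says that, given the edge property, this necessary condition is sufficient once it holds with a margin depending only on $n$. The hypothesis also holds if each nonconvex $S_i(\lambda)$ is absorbed by $cK_j(\lambda)$ for more than $L$ indices $j$.

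The edge property enters through the next lemma, which is related to the monotone paths of Larman and Rogers [14].

**9. Lemma.** *Let $S$ have the edge property, let $\lambda\in\Lambda$, and put $X=S(\lambda)$ and $K=\operatorname{co}X$. Suppose that $\langle q,\cdot\rangle$ has a unique minimizer $b$ on $K$. Then the cap*
$$D=\{x\in K\mid\langle q,x-b\rangle\le1\}$$
*is the convex hull of a compact connected subset of $X$.*

PROOF. Let $T$ be the component of $b$ in $X\cap D$. It suffices to show, for each $v\in E^n$, that $T$ contains a minimizer of $\langle v,\cdot\rangle$ over $D$.

The points at which the subdifferential of a convex function on $E^n$ has dimension at least two form a set of Hausdorff dimension at most $n-2$, which is empty if $n=1$ [15]. Apply this to the support function of $-S$. It follows that almost every translate of a given segment consists of weights whose tie sets lie on lines. We may therefore choose $e_k\to0$ so that this is true of all the weights
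$$\lambda_k(s)=k\lambda+(1-s)q+sv+e_k,\qquad 0\le s\le1 .$$
For large $k$ these weights belong to $\Lambda$, so their tie sets are convex. The map $s\mapsto S(\lambda_k(s))$ has compact graph and connected values. Hence the union $\Gamma_k$ of its values is compact and connected. A subsequence of the $\Gamma_k$ converges in the Hausdorff metric to a compact connected set $\Gamma\subset S$.

Suppose that $x_k\in S(\lambda_k(s_k))$, with $x_k\to x$ and $s_k\to s$. Dividing the weights by $k$ shows that $x\in X$. For $z\in X$ we have $\langle\lambda,x_k-z\rangle\ge0$, and therefore
$$\langle(1-s_k)q+s_kv+e_k,\;x_k-z\rangle\le0 .$$
Thus $x$ minimizes $\langle(1-s)q+sv,\cdot\rangle$ over $K$. Every point of $\Gamma$ arises in this way. Taking $s_k=0$ and $s_k=1$, we see that $\Gamma$ contains $b$ and a minimizer of $\langle v,\cdot\rangle$ over $K$.

If $\Gamma\subset D$, we are done. Otherwise we use the fact that every component of a proper closed subset of a continuum meets the boundary of that subset [16]. It gives a point $x\in\Gamma\cap T$ with $\langle q,x-b\rangle=1$. The corresponding $s$ is positive, and for $z\in D$,
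$$s\langle v,z-x\rangle\ge(1-s)\langle q,x-z\rangle\ge0 .$$
So $x$ is the required minimizer. Q.E.D.

PROOF OF THEOREM (7). Fix $\lambda\in\Lambda$, and write $X_i=S_i(\lambda)$, $K_i=\operatorname{co}X_i$ and $K=\sum K_i$. By lemma (4), it suffices to prove that the compact set $\sum X_i$ is dense in $K$.

We shall express a target point as a sum of centroids of caps. Paths in the small caps will fill a convex region, and this region will take up the error made in rounding the few large caps. Three lemmas on paths and convex sets are proved in the Appendix. We also use Minkowski's inclusion $y-D\subset n(D-y)$ for a compact convex set $D$ with centroid $y$ [17]. It gives

**10.** $\qquad y+\dfrac1a(D-D)\subset D.$

*Step 1: choice of the caps.* For $q\in E^n$, let
$$D_i(q)=\{x\in K_i\mid\langle q,x\rangle\le\min_{K_i}\langle q,\cdot\rangle+1\},$$
and let $y_i(q)$ be its centroid. The cap has positive measure in the affine hull of $K_i$, and its bounding level set has measure zero there. Hence $y_i$ is continuous, by dominated convergence.

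Let $y$ belong to the relative interior of $K$, and let $V$ be the span of $K-K$. The map $q\mapsto\sum y_i(q)-y$ sends $V$ into $V$, and
$$\Big\langle q,\sum y_i(q)-y\Big\rangle\le\min_{x\in K}\langle q,x-y\rangle+N<0$$
for all $q\in V$ of sufficiently large norm. By Brouwer's theorem this map has a zero. Thus the points $\sum y_i(q)$ are dense in $K$.

For almost every $q$, each $K_i$ has a unique minimizer $b_i$ of $\langle q,\cdot\rangle$. By continuity it is enough to fix such a $q$, and a number $\delta>0$, and to prove that $y=\sum y_i(q)$ lies within $N\delta$ of $\sum X_i$.

We now omit $q$ from the notation. By lemma (9), $D_i=\operatorname{co}T_i$ with $T_i\subset X_i$ compact and connected. Put $\Delta_i=D_i-D_i$, and write $\Delta_A=\sum_{i\in A}\Delta_i$ for a set $A$ of indices. An empty sum is $\{0\}$.

*Step 2: the small caps.* Let $J$ be the set of indices $i$ such that

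**11.** $\qquad\Delta_i\subset\dfrac1{10a^4}\displaystyle\sum_{l=1}^N\Delta_l,$

and let $R$ be its complement. By lemma (A1), $|R|\le10a^5$.

For $i\in J$, cover $T_i$ by finitely many closed balls of radius $\delta$ centered on $T_i$, and intersect them with $D_i$. Their union is a connected finite union of compact convex sets, hence a locally connected continuum. By the Hahn–Mazurkiewicz theorem [16] it is the image of a path $\gamma_i:[0,1]\to D_i$. This image lies within $\delta$ of $X_i$, and its convex hull is $D_i$.

Apply lemma (A2) with $\theta=1/(2a^2)$. We obtain numbers $s_i\in[0,1]$ such that the sets $H_i=\operatorname{co}\gamma_i([0,s_i])$ satisfy
$$H_i-H_i\subset\frac1{2a^2}Z,\qquad\text{where}\quad Z=\sum_{i\in J}(H_i-H_i).$$
Moreover, the set $J_0=\{i\in J\mid s_i<1\}$ has at most $2a^3$ elements. For $i\in J_1=J\setminus J_0$ we have $H_i=D_i$, so that $\Delta_{J_1}\subset Z$.

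Let $z$ be the sum of the centroids of the $H_i$. By (10), $z+Z/a\subset\sum_{i\in J} H_i$. Lemma (A3), applied to the shortened paths with $B=Z/(2a^2)$, now gives

**12.** $\qquad z+\dfrac1{2a}Z\subset\displaystyle\sum_{i\in J}\gamma_i([0,1]).$

*Step 3: the displacement caused by shortening.* We have $\sum_{i\in J}y_i-z\in\Delta_{J_0}$. By (11) and the bound on $|J_0|$,
$$\Delta_{J_0}\subset\frac1{5a}\big(\Delta_R+\Delta_{J_0}+\Delta_{J_1}\big).$$
Comparing support functions, we find that $\Delta_{J_0}\subset(\Delta_R+Z)/(4a)$. Also $\sum_{i\in R}y_i+\Delta_R/a\subset\sum_{i\in R}D_i$, by (10). Consequently

**13.** $\qquad y\in w+z+\dfrac1{4a}Z\quad$ for some $w\in\displaystyle\sum_{i\in R}D_i.$

*Step 4: the large caps.* By the Shapley–Folkman lemma [3], we can write $w=\sum_{i\in R}w_i$ with $w_i\in D_i$, and with $w_i\in T_i$ for all but at most $n$ indices. Put $\eta=1/(8a^2(c+1))$ and
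$$I=R\cup J_0\cup\{l\in J_1\mid\Delta_l\not\subset\eta Z\}.$$
By lemma (A1), and since $a\ge2$,
$$|I|\le10a^5+2a^3+8a^3(c+1)\le L .$$

If $w_i\in X_i$, put $x_i=w_i$. Otherwise $X_i$ is not convex, and (8) holds for some $j\notin I$. Set $\alpha_j=\epsilon+c$, and $\alpha_l=\epsilon$ for the other $l\notin I$. By absorption there are $x_i\in X_i$ and $b_l'\in K_l$ with
$$w_i+\sum_{l\notin I}\alpha_lb_l=x_i+\sum_{l\notin I}\alpha_lb_l' .$$
The numbers $d_l=\langle q,b_l'-b_l\rangle$ are nonnegative. Because $w_i\in D_i$, they satisfy

**14.** $\qquad\displaystyle\sum_{l\notin I}\alpha_ld_l=\langle q,w_i-x_i\rangle\le1.$

Both $b_l$ and $b_l+(b_l'-b_l)/(1+d_l)$ belong to $D_l$, so $b_l'-b_l\in(1+d_l)\Delta_l$. Using (14), we obtain
$$w_i-x_i\in\epsilon\sum_{l\notin I}\Delta_l+c\Delta_j+\sum_{l\notin I}\alpha_ld_l\Delta_l\subset\big(\epsilon+(c+1)\eta\big)Z=\frac1{4a^2}Z .$$
At most $n$ indices need this treatment. Hence

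**15.** $\qquad w-\displaystyle\sum_{i\in R}x_i\in\dfrac1{4a}Z.$

By (13), (15) and (12), the point $y-\sum_{i\in R}x_i$ belongs to $\sum_{i\in J}\gamma_i([0,1])$. Therefore $y$ lies within $N\delta$ of $\sum X_i$. Q.E.D.

**16. Remark.** The stages need not have comparable sizes. Let $S$ have the edge property, let $c=2n$, and let $S_i=\beta^iS$ with $0<\beta\le1$. If $\beta^L\ge1/2$ and $N>L$, then every stage belongs to a run of $L+1$ stages whose dilation factors differ by a factor of at most two. By (6.iv), the theorem applies, however large $N$ may be.

## II. NECESSARY AND SUFFICIENT CONDITIONS FOR A FAMILY OF STAGES

**17. Definition.** *A family $\mathscr S$ of compact subsets of $E^n$ convexifies in $N_0$ steps if every sum of at least $N_0$ of its members, with repetition allowed, is directionally convex. It convexifies finitely if this holds for some $N_0$.*

**18. Theorem.** *A family $\mathscr S$ of compact subsets of $E^n$ convexifies finitely if and only if both of the following conditions hold.*

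**19.** *There is a number $c\ge1$ such that $c\operatorname{co}S'(\lambda)$ absorbs $S(\lambda)$ for all $S,S'\in\mathscr S$ and all $\lambda\in\Lambda$.*

**20.** *There is a positive integer $\nu$ such that every sum of $\nu$ members of $\mathscr S$ has the edge property.*

*In that case one may take $N_0=(\nu+c)(L+1)$, with $L$ as in theorem (7). If $\nu=1$, one may take $N_0=L+1$.*

PROOF. Suppose that the family convexifies in $N_0$ steps, where $N_0$ is a positive integer. By lemma (4), condition (20) holds with $\nu=N_0$. The sum of $S(\lambda)$ and $N_0$ copies of $S'(\lambda)$ is also convex. It is contained in $S(\lambda)+N_0\operatorname{co}S'(\lambda)$ and has the same convex hull. Hence (19) holds with $c=N_0$.

Conversely, assume (19) and (20). If $\nu=1$, theorem (7) applies directly to every sum of more than $L$ members.

In general, let $\nu'$ be the least multiple of $\nu$ that is at least $c$, so that $\nu'\le\nu+c$. We claim that every sum of at least $\nu'$ members has the edge property. If its tie set lies on a line, the tie sets of the terms lie on parallel lines. By (20) and (6.i), the first $\nu'$ of them add up to a segment. The length of this segment is at least $c$ times the least diameter of these tie sets. By (19), (6.ii) and (6.iii), it absorbs the sum of the remaining ones. This proves the claim.

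Now divide a sum of at least $(\nu+c)(L+1)$ members into more than $L$ blocks, each with at least $\nu'$ terms. The sum of each block has the edge property. By (6.ii) and (6.iii), condition (19) holds for the block sums with the same $c$. Theorem (7), applied to the block sums, completes the proof. Q.E.D.

A *gap* of a compact subset $A$ of a line is a component of $\operatorname{co}A\setminus A$. When the number of gaps is bounded, condition (20) can be replaced by a test on individual members.

**21. Theorem.** *Suppose that those tie sets $S(\lambda)$, with $S\in\mathscr S$ and $\lambda\in\Lambda$, which lie on a line have a bounded number of components. Then $\mathscr S$ convexifies finitely if and only if it satisfies (19) and the following condition.*

**22.** *There is a number $\rho\ge0$ such that every gap of every such tie set has length at most $\rho$ times its distance from the nearer endpoint of $\operatorname{co}S(\lambda)$.*

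PROOF. Suppose that the family convexifies in $N_0$ steps, where $N_0$ is a positive integer. Identify a tie set lying on a line with a set $A\subset[0,\infty)$ containing $0$. If $(x,x')$ is a gap, the sum of $N_0$ copies of $A$ contains no point $t$ with $N_0x<t<x'$. Hence $x'\le N_0x$. The same argument at the other endpoint gives (22) with $\rho=N_0-1$.

Conversely, assume (19) and (22), and let $b$ bound the number of components. Put $C=\max(c,\rho)$, and choose an integer $k\ge C(2+\rho)^b$. We verify (20) with $\nu=2k$.

If the tie set of a sum of $2k$ members lies on a line, we may identify its terms with sets $A_i\subset[0,\ell_i]$ containing $0$ and $\ell_i$, where $\ell_1\le\dots\le\ell_{2k}$. By (19), all their gaps have length at most $c\ell_1$. We may therefore assume that $\ell_1>0$. By reflection, it suffices to show that $\sum A_i$ contains each $y$ with $0<y\le\frac12\sum\ell_i$. Choose $t>0$ so that the numbers $d_i=\min(t,\ell_i)$ have sum $2y$. Then
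$$\sum_{i\le k}d_i\le y\le\sum_{i>k}d_i .$$

Let $\eta_i$ be the greatest length of a component of $A_i\cap[0,d_i]$. By (22), the successive right endpoints of these components satisfy $x_1\le\eta_i$ and $x_{l+1}\le(1+\rho)x_l+\eta_i$. Also $d_i$ is at most $1+\rho$ times the last of them. Hence $d_i\le(2+\rho)^b\eta_i$. It follows that $\sum_{i\le k}A_i$ contains a closed interval $Q\subset[0,y]$ of length at least $Cd_1$.

For $i>k$, let $A_i'$ be the part of $A_i$ up to and including its first point that is at least $d_i$. Each gap of $A_i'$ begins before $t$, so its length is at most $\min(\rho t,c\ell_1)\le Cd_1$. By (6.iii), the same bound holds for the gaps of $\sum_{i>k}A_i'$. The convex hull of this sum contains $[0,y]$, so the sum meets the interval $y-Q$. Thus $y\in\sum A_i$. Q.E.D.

**23. Corollary.** *A semialgebraic family of compact sets convexifies finitely if and only if it satisfies (19) and (22). If the family is defined over the rationals, this property is decidable. For a single compact semialgebraic set, (22) alone is necessary and sufficient.*

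PROOF. The tie sets form a semialgebraic family, so their numbers of components are bounded [18]. By Carathéodory's theorem, (19) and (22) are first-order sentences over the real field, and such sentences are decidable by Tarski's theorem. For a single set, (19) follows from (6.iv). Q.E.D.

**24. Remark.** Neither condition of theorem (18) implies the other. Take $p=0$. The set $\{0,1\}\subset E^1$ satisfies (19) but not (20). Two circles in nonparallel planes of $E^3$ satisfy (20) but not (19), as one sees by taking $\lambda$ normal to one of the planes.

The linear dependence of $L$ on $c$ cannot be improved. In $E^2$, a circle of radius $c\ge1$ and a unit circle have the edge property and satisfy (19). Yet the sum of the first and fewer than $c$ copies of the second misses its center.

## III. REDUCTION TO SCALAR-VALUED CRITERIA

We return to problem (1), with $p\ge1$. Let $M$ be the set of feasible points which minimize $\langle\mu,f(\cdot)\rangle$ over the feasible set for some $\mu\in E^p$ with strictly positive components.

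**25. Assumption.** *The stage sets satisfy the hypotheses of theorem (7), or they belong to a family satisfying (19) and (20) and their number is at least the bound $N_0$ of theorem (18).*

**26. Theorem.** *Under assumption (25), the following statements hold.*

(i) *For $y=(y',y'')\in E^p\times E^m$, the system $f(u)\le y'$, $r(u)=y''$ has a solution if and only if*
$$\langle\lambda,y\rangle\ge\sum_{i=1}^N\min_{u_i\in U_i}\langle\lambda,g_i(u_i)\rangle\qquad\text{for all }\lambda\in\Lambda .$$

(ii) *If $\hat u$ is noninferior, there is a nonzero $\lambda\in\overline\Lambda$ such that every $\hat u_i$ minimizes $\langle\lambda,g_i(\cdot)\rangle$ over all of $U_i$.*

(iii) *If $\hat u$ is noninferior, there is a point $u^*\in\overline M$ with $f(u^*)=f(\hat u)$. In particular, $\hat u\in\overline M$ if no other feasible point has the same value of $f$.*

PROOF. The set $Y=\sum S_i$ is directionally convex, so (i) follows from lemma (4).

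If $\hat u$ is noninferior, then $(f(\hat u),0)$ is a boundary point of the convex set $Y+P$. It therefore minimizes some nonzero functional $\langle\lambda,\cdot\rangle$ over that set. Necessarily $\lambda\in\overline\Lambda$, and separability gives (ii).

Let $Y_0=\{y'\mid(y',0)\in Y\}$. This compact set is directionally convex in $E^p$, because its sum with the nonnegative orthant is a section of $Y+P$. By lemmas (3) and (4), used with $m=0$, there are points $u^k\in M$ such that $f(u^k)\to z\le f(\hat u)$. A subsequence converges to a feasible point $u^*$. Since $\hat u$ is noninferior, $f(u^*)=f(\hat u)$. Q.E.D.

By theorem (18) and lemma (4), conditions (19) and (20) are also necessary if (i) is to hold for all sufficiently long problems formed from a given family.

## IV. APPLICATIONS TO OPTIMAL CONTROL

Consider the system

**27.** $\qquad x_{i+1}-x_i=A_ix_i+b_i(u_i),\qquad u_i\in U_i,\qquad i=0,\dots,k-1,$

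with $x_0$ given and with the terminal constraint $Gx_k=\xi\in E^m$. The criterion is
$$F=\sum_{i=0}^{k-1}\big(C_ix_i+d_i(u_i)\big)\in E^p .$$
The $U_i$ are compact metric spaces, and the maps $b_i$ and $d_i$ are continuous. Define matrices $W_i$ and maps $g_i$ by
$$W_k=\begin{bmatrix}0\\G\end{bmatrix},\qquad W_i=W_{i+1}+W_{i+1}A_i+\begin{bmatrix}C_i\\0\end{bmatrix},\qquad g_i(u)=\begin{bmatrix}d_i(u)\\0\end{bmatrix}+W_{i+1}b_i(u).$$

**28. Theorem.** *Suppose that the sets $g_i(U_i)$ satisfy assumption (25), and let $\hat u$ be a noninferior control sequence. Then its criterion vector is a limit of the criterion vectors of feasible controls that are optimal for strictly positive weights. Moreover, there are $\psi^0\in E^p$, $\mu\in E^m$ and costates $\psi_0,\dots,\psi_k$ such that*

(i) $\psi^0\le0$ *and* $(\psi^0,\mu)\ne0$;

(ii) $\psi_i-\psi_{i+1}=A_i^T\psi_{i+1}+C_i^T\psi^0$ *and* $\psi_k=G^T\mu$;

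(iii) *for every $i$, the control $\hat u_i$ maximizes $\langle\psi^0,d_i(u)\rangle+\langle\psi_{i+1},b_i(u)\rangle$ over $U_i$.*

PROOF. Summing the differences $W_{i+1}x_{i+1}-W_ix_i$ gives
$$(F,Gx_k)=W_0x_0+\sum g_i(u_i).$$
After a translation, this is problem (1). Apply theorem (26), and put $(\psi^0,\mu)=-\lambda$ and $\psi_i=-W_i^T\lambda$. Q.E.D.

**29. Example.** Let the control be a rotation $u\in SO(s)$, and let
$$g_i(u)=\mathcal L(u\Theta_iu^T).$$
Here $\mathcal L$ is any fixed linear map into $E^n$, and the symmetric matrix $\Theta_i$ varies arbitrarily with time, subject to the differences of its consecutive eigenvalues lying in $[1,\kappa]$.

The minimizers of $\operatorname{tr}(QX)$ over the symmetric matrices $X$ of given spectrum form a product of isospectral sets, one for each eigenspace of the symmetric matrix $Q$. This product is connected, so the stage sets have the edge property.

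Let $\theta_i^1\ge\dots\ge\theta_i^s$ be the eigenvalues of $\Theta_i$. The eigenvalue formula for the maximum of $\operatorname{tr}(QX)$, followed by summation by parts, shows that $\operatorname{co}S_i$ is a translate of
$$\sum_{l<s}(\theta_i^l-\theta_i^{l+1})F_l,$$
where $F_l$ is the image under $\mathcal L$ of the convex hull of the orthogonal projections of rank $l$. Hence $\kappa\operatorname{co}S_j$ is the sum of $\operatorname{co}S_i$ and a convex set. By (6), condition (19) holds with $c=n\kappa$. Theorem (28) therefore applies to every horizon
$$k>13(n+1)^5+8n\kappa(n+1)^3,$$
whatever the value of $s$.

**30. Remark.** The results also bear on nonlinear systems with many independent input channels. Suppose that, at each time and state, the set of cost and velocity pairs is a sum of sets, one for each channel, which satisfy assumption (25). Then the directional convexity assumed in condition (93) of [1] holds automatically.

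## CONCLUSION

We have determined exactly which families of compact stage sets make every sufficiently long separable problem directionally convex. The stages must absorb one another in pairs, with a uniform constant, and their one-dimensional tie sets must be filled after a bounded number of steps. Under these conditions, scalarization and the global maximum principle hold without an error term at a finite horizon.

The power of $n$ in our bounds is not claimed to be optimal; for copies of the edge skeleton of one polytope, $n$ terms suffice [8]. For a single prescribed sequence of stages, as opposed to a family, theorem (7) gives only a sufficient condition. Constraints on the state at every time are not covered by theorem (28).

## APPENDIX

The first lemma is a form of the known bound on total sensitivity (compare Langberg and Schulman [19]). The second adapts to paths the reweighting argument of Cohen et al. [20]. The third extends to different paths the type of estimate that Kane [21] obtained for one path.

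**A1. Lemma.** *Let $\Delta_1,\dots,\Delta_k\subset E^n$ be compact convex sets symmetric about the origin, with sum $\Delta$. Let $\sigma_i$ be the least nonnegative number such that $\Delta_i\subset\sigma_i\Delta$. Then $\sum\sigma_i\le n$.*

PROOF. We may assume that $\Delta$ spans $E^n$. Let $h_i$ be the support function of $\Delta_i$. Then $h=\sum h_i$ is a norm. Choose $e_1,\dots,e_n$ in its unit ball so that the absolute value of their determinant is maximal. By Cramer's rule, every point of the unit ball has coordinates in $[-1,1]$ with respect to this basis. Hence
$$\sigma_i=\max_{h(q)\le1}h_i(q)\le\sum_lh_i(e_l).$$
Summing over $i$ gives $\sum\sigma_i\le\sum_lh(e_l)\le n$. Q.E.D.

**A2. Lemma.** *Let $\gamma_1,\dots,\gamma_k:[0,1]\to E^n$ be continuous, and let $\theta>0$. Put $H_i(s)=\operatorname{co}\gamma_i([0,s])$ and $\Delta_i(s)=H_i(s)-H_i(s)$. There are numbers $s_i\in[0,1]$, all but at most $n/\theta$ of them equal to $1$, such that*
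$$\Delta_i(s_i)\subset\theta\sum_l\Delta_l(s_l)\qquad\text{for every } i .$$

PROOF. Let $B_\rho$ be the ball of radius $\rho>0$ about the origin. Consider the vectors $s\in[0,1]^k$ satisfying
$$\Delta_i(s_i)\subset\theta\Big(B_\rho+\sum_l\Delta_l(s_l)\Big)\qquad\text{for every } i .$$
They form a compact set containing $0$. Choose one that maximizes $\sum s_i$.

If $s_i<1$, the factor $\theta$ in the $i$th inclusion cannot be decreased. Otherwise $s_i$ could be increased slightly, and this would preserve all the other inclusions. By lemma (A1), there are at most $n/\theta$ such indices. Let $\rho\to0$ and pass to a convergent subsequence. Q.E.D.

**A3. Lemma.** *Let $\gamma_1,\dots,\gamma_k:[0,1]\to E^n$ be continuous, and put $H_i=\operatorname{co}\gamma_i([0,1])$. Let $B$ be a compact convex set, symmetric about the origin, which contains every $H_i-H_i$. If*
$$z+(n-1)B\subset\sum H_i,$$
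*then $z=\sum\gamma_i(t_i)$ for some $t\in[0,1]^k$.*

PROOF. Put $e(t)=\sum\gamma_i(t_i)-z$, and suppose that $\|e(t)\|\ge\rho>0$ throughout the cube.

Triangulate the unit sphere, with vertices $q_1,\dots,q_v$ and barycentric coordinate functions $\varphi_1,\dots,\varphi_v$. At each point at most $n$ of these functions are positive. Let $t_{il}$ minimize $\langle q_l,\gamma_i(\cdot)\rangle$. If the triangulation is fine enough, then
$$\langle q,\gamma_i(t_{il})\rangle<\min_{H_i}\langle q,\cdot\rangle+\frac\rho k\qquad\text{whenever }\varphi_l(q)>0 .$$

For a unit vector $q$, cut $[0,k]$ into consecutive intervals of lengths $k\varphi_1(q),\dots,k\varphi_v(q)$. Let $\omega_{il}(q)$ be the length of the part of the $l$th interval that lies in $[i-1,i]$, and put
$$\tau_i(q)=\sum_l\omega_{il}(q)\,t_{il}.$$
This defines a continuous map $\tau$ from the sphere into the cube.

There are at most $n-1$ distinct cuts inside $(0,k)$. Hence, for all but at most $n-1$ indices $i$, we have $\tau_i(q)=t_{il}$ for some $l$ with $\varphi_l(q)>0$. For each remaining index, $\langle q,\gamma_i(\tau_i(q))\rangle$ exceeds the minimum over $H_i$ by at most $\max_B\langle q,\cdot\rangle$. Therefore
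$$\langle q,e(\tau(q))\rangle<\sum_i\min_{H_i}\langle q,\cdot\rangle+(n-1)\max_B\langle q,\cdot\rangle-\langle q,z\rangle+\rho\le\rho .$$

By Brouwer's theorem, the map $t\mapsto\tau(e(t)/\|e(t)\|)$ has a fixed point $t$. Taking $q=e(t)/\|e(t)\|$ in the last inequality gives $\|e(t)\|<\rho$, a contradiction. Q.E.D.
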